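# On the normal limit of compound multinomial counts under negligible mixing: a short proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Overdispersed count data are often modelled as multinomial with random class probabilities. Kartiosuo et al. showed that, for a fixed number of classes, such counts keep the multinomial normal limit if the mean squared distance of the probabilities from a fixed vector is $o(1/K)$, where $K$ is the total count. We derive this theorem from a one-line comparison of two characteristic functions, without a coupling or a conditional central limit theorem. The proof only requires the distance to be $o_p(K^{-1/2})$, and this weaker condition is also necessary for the same limit. We also recover the companion theorem for dominant mixing. When all limiting class probabilities are positive, we give the consequences for Dirichlet-multinomial counts with diverging concentration and for isometric log-ratio coordinates.

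## 1 Introduction

Counts in several classes become a composition when they are divided by their total. The isometric log-ratio (ilr) transformation gives such a composition Euclidean coordinates (Egozcue et al., 2003), which are then often modelled as normal. For multinomial counts with positive class probabilities and a large total, the central limit theorem and the delta method support this practice. In microbiome studies and elsewhere, however, the class probabilities change from sample to sample.

Kartiosuo et al. (2024, 2025) studied the resulting compound multinomial model. Their first theorem states that the multinomial normal limit persists when the random probabilities concentrate fast enough. Their second states that the limit is inherited from the mixing distribution when they concentrate slowly. Most of the work lies in the first theorem, which they prove by constructing the compound and the ordinary counts from common uniform variables. Our references to their numbering and proofs are to the 2024 version.

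Another established approach is to prove a normal limit conditionally on the mixing variable and then remove the conditioning. It underlies limit theorems for exchangeable variables (Blum et al., 1958; Fortini et al., 2012) and for two-phase sampling (Chen and Rao, 2007). Kuba (2025) carries it out with generating functions for mixed Poisson counts.

The purpose of this paper is to show that neither approach is needed. The multinomial characteristic function is a $K$th power of a linear function of the probabilities, so the effect of perturbing them can be bounded directly. The inequality for powers that we use is the familiar one from textbook proofs of the central limit theorem (Billingsley, 1995, Section 27). Our contribution is the proof obtained by combining it with the unit-sum constraint.

The paper contains the following results:

- We give a short proof of the first theorem of Kartiosuo et al., under a weaker assumption which is also necessary. We include their second theorem, with a condensed form of their own argument (Section 2).
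- We deduce their two Dirichlet-multinomial corollaries. For a fixed mean vector with positive elements and diverging concentration, no relation between the concentration and the total count is needed (Section 3).
- We transfer the limits to the ilr coordinates when all limiting class probabilities are positive (Section 4).

## 2 Limit laws of compound multinomial counts

Fix $J\ge 2$ and a point $\boldsymbol\alpha$ of the closed simplex $\mathcal S^{J-1}=\{p\in[0,1]^J:\sum_j p_j=1\}$. For each total count $K$, let $\Pi_K$ be a random element of $\mathcal S^{J-1}$ and let

$$
X_K\mid \Pi_K\sim \mathrm{Multinomial}(K,\Pi_K),\qquad Z_K=\Pi_K-\boldsymbol\alpha .
$$

Elements of $\boldsymbol\alpha$ may be zero, and $Z_K$ need not have mean zero. We write $\boldsymbol\Sigma=\mathrm{diag}(\boldsymbol\alpha)-\boldsymbol\alpha\boldsymbol\alpha'$, use $\|\cdot\|$ for the Euclidean norm, and use $\rightsquigarrow$ for convergence in distribution as $K\to\infty$. All proofs are in the Appendix.

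The first result contains Theorem 1 of Kartiosuo et al. (2024). The idea of its proof is as follows. The perturbation $Z_K$ sums to zero, so it changes the characteristic function of a single trial at the point $t/\sqrt K$ by at most $\|t\|\|Z_K\|/\sqrt K$. Taking $K$ trials multiplies this change by at most $K$.

**Theorem 1.** *Suppose that $K\,\mathrm E\|Z_K\|^2\to0$ or, more generally, that $\sqrt K Z_K\to0$ in probability. Then*

$$
\frac{1}{\sqrt K}(X_K-K\boldsymbol\alpha)\rightsquigarrow\mathcal N(0,\boldsymbol\Sigma).
$$

The second result is their Theorem 2. We write $a_K$ for the rate that they call $\alpha_K$.

**Theorem 2.** *Suppose that $a_K>0$, that $a_K/K\to0$, and that $\sqrt{a_K}\,Z_K\rightsquigarrow\mathcal D$ for some distribution $\mathcal D$. Then*

$$
\frac{\sqrt{a_K}}{K}(X_K-K\boldsymbol\alpha)\rightsquigarrow\mathcal D .
$$

The proof of Theorem 1 bounds the difference of two powers. Taking their ratio instead covers the case where mixing and sampling contribute on the same scale. This supplement is not used in proving either theorem.

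**Proposition 1.**

*(i) If $\sqrt KZ_K\rightsquigarrow W$, then $(X_K-K\boldsymbol\alpha)/\sqrt K\rightsquigarrow N+W$, where $N\sim\mathcal N(0,\boldsymbol\Sigma)$ is independent of $W$.*

*(ii) If $(X_K-K\boldsymbol\alpha)/\sqrt K\rightsquigarrow\mathcal N(0,\boldsymbol\Sigma)$, then $\sqrt KZ_K\to0$ in probability.*

Convolution limits such as (i) are familiar from the conditional theory cited above, and we claim no novelty for this form of limit. Part (ii) shows that the weaker assumption in Theorem 1 is exact. The second-moment assumption is strictly stronger: it fails, for example, if $Z_K$ equals a fixed nonzero vector with probability $K^{-1/2}$ and is zero otherwise.

### 2.1 Comparison with earlier arguments

The coupling proof of Theorem 1 introduces $K$ uniform variables and two partitions of the unit interval. It splits each count into three terms, bounds the lengths of the set differences between corresponding intervals, and estimates the means and variances of the error terms. The variance estimates can be dropped, because the error terms are non-negative. The construction, the decomposition and the interval bounds remain.

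The conditional proof centres the counts at the random point $K\Pi_K$. It needs a normal approximation that stays valid as the probability vector moves with $K$, and hence a triangular-array theorem or a second-order expansion with a uniform remainder. One must then pass to the limit in the random covariance matrix, remove the conditioning, and restore the centre $K\boldsymbol\alpha$.

In the present proof, the single chain of inequalities (2) in the Appendix replaces these steps. The only normal limit it uses is that of ordinary multinomial counts at the fixed vector $\boldsymbol\alpha$, which the coupling proof also uses and which involves no mixing.

## 3 The Dirichlet-multinomial case

Now let the mixing distribution be Dirichlet with mean $\boldsymbol\alpha$ and concentration $a_K$. Denote the proportions by $\mathbf p_K=X_K/K$, and put

$$
r_K=\left(\frac{K(a_K+1)}{a_K+K}\right)^{1/2}.
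$$

**Corollary 1.** *Let $\Pi_K\sim\mathrm{Dirichlet}(a_K\boldsymbol\alpha)$, where every $\alpha_j>0$ and $a_K\to\infty$.*

*(i) If $K/a_K\to0$, then $\sqrt K(\mathbf p_K-\boldsymbol\alpha)\rightsquigarrow\mathcal N(0,\boldsymbol\Sigma)$.*

*(ii) If $a_K/K\to0$, then $\sqrt{a_K+1}\,(\mathbf p_K-\boldsymbol\alpha)\rightsquigarrow\mathcal N(0,\boldsymbol\Sigma)$.*

*(iii) Whatever the behaviour of $K/a_K$, we have $r_K(\mathbf p_K-\boldsymbol\alpha)\rightsquigarrow\mathcal N(0,\boldsymbol\Sigma)$.*

Parts (i) and (ii) are Corollaries 1 and 2 of Kartiosuo et al. (2024), whose standing assumptions include ours. They take the normal limit of the Dirichlet distribution from Geyer and Meeden (2013); see Ouimet (2022) for a refinement of that limit. We include its standard derivation from gamma variables.

Part (iii) justifies, in every regime, the combined approximation that Kartiosuo et al. propose from the two extreme regimes and the exact covariance matrix. The case of proportional $K$ and $a_K$ is classical and, to our recollection, goes back to Paul and Plackett (1978).

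## 4 Ilr coordinates and their limit law

Let $\mathbf V$ be a $J\times(J-1)$ matrix whose columns are orthonormal and orthogonal to the vector of ones $1_J$. For a composition with positive parts, $\mathrm{ilr}(p)=\mathbf V'\ln p$. When a count is zero, $\mathrm{ilr}(\mathbf p_K)$ may be defined by any replacement rule, since the choice does not affect the limits below. Write $\mathbf D=\mathrm{diag}(\boldsymbol\alpha)$. As in Kartiosuo et al. (2024), the last step is the delta method.

**Corollary 2.** *Suppose that every $\alpha_j>0$. If $b_K\to\infty$ and $b_K(\mathbf p_K-\boldsymbol\alpha)\rightsquigarrow L$, then*

$$
b_K\{\mathrm{ilr}(\mathbf p_K)-\mathrm{ilr}(\boldsymbol\alpha)\}\rightsquigarrow\mathbf V'\mathbf D^{-1}L .
$$

*The limit is $\mathcal N(0,\mathbf V'\mathbf D^{-1}\mathbf V)$ under the assumptions of Theorem 1 with $b_K=\sqrt K$, and under those of Corollary 1 with $b_K=r_K$. Under the assumptions of Theorem 2 with $a_K\to\infty$, one may take $b_K=\sqrt{a_K}$ and $L\sim\mathcal D$, and the limit is normal whenever $\mathcal D$ is.*

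## 5 Conclusion

On the scale of the central limit theorem, the multinomial characteristic function is Lipschitz in the probability vector, with constant $\sqrt K\|t\|$. This fact reduces the normal limit under negligible mixing to the ordinary multinomial one. It also gives the exact condition for that limit to persist, namely that $\sqrt KZ_K\to0$ in probability, with necessity supplied by Proposition 1.

The simplification concerns Theorem 1. The original proof of Theorem 2 was already short, and we have only replaced its matrix calculation by a scalar one. Our limit results assume a fixed number of classes and a non-random total. The mean corrections and the approximations for lognormal totals in Kartiosuo et al. (2024) are assessed there by simulation, and we have not treated them.

## Appendix

**Notation.** Let $Y_K\sim\mathrm{Multinomial}(K,\boldsymbol\alpha)$. Let $\varphi_K$ and $\psi_K$ be the characteristic functions of $(X_K-K\boldsymbol\alpha)/\sqrt K$ and $(Y_K-K\boldsymbol\alpha)/\sqrt K$, respectively. The vector $Y_K$ is a sum of $K$ i.i.d. vectors with mean $\boldsymbol\alpha$ and covariance matrix $\boldsymbol\Sigma$, so the classical central limit theorem gives

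$$
\psi_K(t)\to e^{-t'\boldsymbol\Sigma t/2},\qquad t\in\mathbb R^J. \tag{1}
$$

We use Lévy's continuity theorem: random vectors converge in distribution to a given law if and only if their characteristic functions converge pointwise to that of the law. The proofs after the first also use Slutsky's lemma, the continuous mapping theorem, Prokhorov's theorem and the delta method, in their usual forms (van der Vaart, 1998, Chapters 2 and 3). Every argument remains valid when $K$ runs through a subsequence.

**Proof of Theorem 1:** Fix $t\in\mathbb R^J$ and put

$$
u=\sum_{j=1}^J\alpha_je^{it_j/\sqrt K},\qquad v=\sum_{j=1}^J\Pi_{Kj}e^{it_j/\sqrt K}.
$$

By the multinomial theorem, $\psi_K(t)=e^{-i\sqrt Kt'\boldsymbol\alpha}u^K$ and $\varphi_K(t)=e^{-i\sqrt Kt'\boldsymbol\alpha}\,\mathrm E(v^K)$. Now

$$
|v^K-u^K|\;\le\;K|v-u|\;=\;K\Big|\sum_{j=1}^JZ_{Kj}\big(e^{it_j/\sqrt K}-1\big)\Big|\;\le\;\|t\|\,\sqrt K\,\|Z_K\|. \tag{2}
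$$

The first step follows from $v^K-u^K=(v-u)\sum_{k=0}^{K-1}v^ku^{K-1-k}$ and $|u|,|v|\le1$. The second uses $\sum_jZ_{Kj}=0$. The third uses $|e^{ix}-1|\le|x|$ and the Cauchy–Schwarz inequality.

Under either assumption, the right-hand side of (2) tends to zero in probability. The left-hand side is at most 2, so its expectation tends to zero. Hence $\varphi_K(t)-\psi_K(t)\to0$, and (1) and Lévy's theorem finish the proof. $\square$

**Proof of Theorem 2:** Given $\Pi_K$, each $X_{Kj}$ is binomial, so

$$
\mathrm E\|X_K-K\Pi_K\|^2=K\,\mathrm E\sum_{j=1}^J\Pi_{Kj}(1-\Pi_{Kj})\le K. \tag{3}
$$

The difference between $\sqrt{a_K}(X_K-K\boldsymbol\alpha)/K$ and $\sqrt{a_K}Z_K$ is $\sqrt{a_K}(X_K-K\Pi_K)/K$. By (3), its mean squared norm is at most $a_K/K\to0$. Slutsky's lemma gives the result. $\square$

**Proof of Proposition 1:** (i) Fix $t$ and keep $u$ and $v$ as above. Since $u\to1$, for large $K$ we may define

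$$
\xi_K=\frac{K(v-u)}{u}=\frac1u\sum_{j=1}^J\sqrt KZ_{Kj}\cdot\sqrt K\big(e^{it_j/\sqrt K}-1\big).
$$

Slutsky's lemma gives $\xi_K\rightsquigarrow it'W$. In particular, $\xi_K$ is tight. As $(1+z/K)^K\to e^z$ uniformly on compact subsets of $\mathbb C$,

$$
(v/u)^K=(1+\xi_K/K)^K=e^{\xi_K}+o_p(1)\rightsquigarrow e^{it'W}.
$$

These variables are uniformly bounded for large $K$, because $|v/u|^K\le1/|\psi_K(t)|$ and the limit in (1) is positive. Their expectations therefore converge, and

$$
\varphi_K(t)=\psi_K(t)\,\mathrm E\{(v/u)^K\}\to e^{-t'\boldsymbol\Sigma t/2}\,\mathrm E(e^{it'W}).
$$

This is the characteristic function of $N+W$.

(ii) We have

$$
\sqrt KZ_K=\frac{X_K-K\boldsymbol\alpha}{\sqrt K}-\frac{X_K-K\Pi_K}{\sqrt K}.
$$

The first term is tight by assumption, and the second is tight by (3). By Prokhorov's theorem, every subsequence has a further subsequence along which $\sqrt KZ_K\rightsquigarrow W$ for some $W$. Part (i) then gives $e^{-t'\boldsymbol\Sigma t/2}\,\mathrm E(e^{it'W})=e^{-t'\boldsymbol\Sigma t/2}$ for all $t$, so $W=0$ almost surely. Thus the whole sequence $\sqrt KZ_K$ tends to zero in distribution, and hence in probability. $\square$

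**Proof of Corollary 1:** Write $a=a_K$. We may represent $\Pi_K$ as $G/S$, where the $G_j\sim\mathrm{Gamma}(a\alpha_j,1)$ are independent and $S=\sum_jG_j$. Put $H=(G-a\boldsymbol\alpha)/\sqrt a$. For real $s$,

$$
\mathrm E(e^{isH_j})=\exp\Big[-a\alpha_j\Big\{\ln\Big(1-\frac{is}{\sqrt a}\Big)+\frac{is}{\sqrt a}\Big\}\Big]\to e^{-\alpha_js^2/2}.
$$

By independence, $H\rightsquigarrow\mathcal N(0,\mathbf D)$. Consequently $S/a=1+1_J'H/\sqrt a\to1$ in probability, and

$$
\sqrt a\,Z_K=\frac aS\,(\mathbf I-\boldsymbol\alpha1_J')H\rightsquigarrow\mathcal N(0,\boldsymbol\Sigma), \tag{4}
$$

since $(\mathbf I-\boldsymbol\alpha1_J')\mathbf D(\mathbf I-1_J\boldsymbol\alpha')=\boldsymbol\Sigma$.

If $K/a\to0$, then (4) gives $\sqrt KZ_K\to0$ in probability, and Theorem 1 yields (i). Part (ii) follows from (4), Theorem 2 and $(a+1)/a\to1$.

For (iii), every subsequence has a further subsequence along which $K/a\to c\in[0,\infty]$, so it suffices to treat this case. If $c=\infty$, then $r_K^2/(a+1)\to1$ and (ii) applies. If $c<\infty$, then $\sqrt KZ_K\rightsquigarrow\mathcal N(0,c\boldsymbol\Sigma)$ by (4). Proposition 1(i) gives $\sqrt K(\mathbf p_K-\boldsymbol\alpha)\rightsquigarrow\mathcal N(0,(1+c)\boldsymbol\Sigma)$, while $r_K^2/K\to1/(1+c)$. In both cases $r_K(\mathbf p_K-\boldsymbol\alpha)\rightsquigarrow\mathcal N(0,\boldsymbol\Sigma)$. $\square$

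**Proof of Corollary 2:** Since $b_K\to\infty$, we have $\mathbf p_K\to\boldsymbol\alpha$ in probability, so the probability of a zero count tends to zero. The map $p\mapsto\mathbf V'\ln p$ has derivative $\mathbf V'\mathbf D^{-1}$ at $\boldsymbol\alpha$, and the delta method gives the first assertion.

The special cases follow from Theorem 1, Corollary 1(iii) and Theorem 2. Here $r_K^2\ge\min(K,a_K)/2\to\infty$, and $\mathbf V'1_J=0$ gives

$$
\mathbf V'\mathbf D^{-1}\boldsymbol\Sigma\,\mathbf D^{-1}\mathbf V=\mathbf V'(\mathbf D^{-1}-1_J1_J')\mathbf V=\mathbf V'\mathbf D^{-1}\mathbf V. \qquad\square
$$
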